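# SPECTRAL LIST RECOVERY OF WEAK COMMUNITIES AT THE ORACLE THRESHOLD OVER UNKNOWN GRAPHONS OF LOW EFFECTIVE RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study dense graphs with two symmetric communities whose connection probabilities differ by $O(n^{-1/2})$. The usual degree correction is replaced by an unknown graphon, bounded away from 0 and 1 and evaluated at unobserved positions independent of the communities. Such a background can imitate communities, so we ask for a list of partitions, one of which beats chance. We show that if the background has effective rank at most $n^{1/2-\delta}$, a polynomial-time algorithm succeeds down to the threshold of an oracle who knows the graphon and every position. Nothing is assumed about the eigenfunctions, and $O(\log n)$ revealed labels reduce the list to one partition. Under a hardness hypothesis for the planted vector problem, the exponent $1/2$ is optimal, however large the constant signal strength. Without any rank condition, $o(n)$ revealed labels suffice to reach the same threshold.

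***Index Terms***— community detection, graphons, spectral methods, random matrices, computational thresholds.

## 1. INTRODUCTION

Communities are seldom the only structure in a network. Popularity, location and other unobserved attributes also create edges, and often matter far more. The degree-corrected stochastic block model (DC-SBM) [1] accounts for the first of these effects through a rank-one factor $q_iq_j$ in the edge probabilities. Tiomoko Ali and Couillet [2, 3] analyzed its dense version, with class effects of order $n^{-1/2}$. They removed the rank-one factor by centering and normalizing, located the phase transition, and asked which matrix best reconciles resilience to heterogeneity with sensitivity to the classes.

We take up this question when the form of the heterogeneity is itself unknown. Node $i$ has a label $\sigma_i=\pm1$ and a latent position $x_i$, and the edges $A_{ij}$ are independent with probabilities

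$$p_{ij}=W_n(x_i,x_j)\Big(1+\frac{\lambda\sigma_i\sigma_j}{\sqrt n}\Big).\tag{1}$$

Only $A$ is observed. The DC-SBM is the case $W_n(x,x')=xx'$.

For a known noise profile, the information-theoretic limits were found in [4], which covers the dense DC-SBM. Optimal iterative and spectral methods for Gaussian noise with a known block profile were given in [5, 6]. For sparse graphs, the Kesten–Stigum threshold is reached in the DC-SBM [7], and the leading eigenspaces of a graphon can be learned [8]. Spectral clustering with latent geometry is studied in [9] through a limiting integral operator, in which the communities of (1) leave no trace. These works do not address the main obstacle in (1). The background may produce polynomially many isolated eigenvalues at the same location as the informative one, so that no individual eigenvector need be informative.

Separating these eigenvectors resembles finding a planted vector in a subspace [10, 11], or independent component analysis [12]. Both can be done efficiently up to dimension about $\sqrt n$, when the other directions are Gaussian or mutually independent. Here those directions are arbitrary, possibly dependent and localized, and they are seen through Bernoulli noise of unknown variance. Our main result, Theorem 3, reaches the same exponent in this setting, with no loss in the threshold for $\lambda$. The proofs are given in the Appendix.

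*Notations:* $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms. $\mathcal D(a)$ is the diagonal matrix with diagonal $a$. The letters $c,C$ denote positive constants independent of $n$. "Whp" means with probability tending to one, and $O_P$ means bounded in probability.

## 2. MAIN RESULTS

We first treat arbitrary backgrounds, and then those of low effective rank.

### 2.1. Arbitrary backgrounds

**Assumption 1.** *The graph follows (1), with $\lambda>0$ fixed, and:*

1. *The positions are i.i.d. The labels are i.i.d. uniform and independent of the positions.*
2. *The symmetric measurable kernels $W_n$ take values in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$, and converge in $L^2$ to a kernel $W$.*

A fixed graphon $W_n=W$ is allowed. With $\nu_1,\nu_2,\dots$ the eigenvalues of the integral operator $W_n$, define the *effective rank* and the *oracle threshold* by

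$$m_n=\sum_k\min(1,n\nu_k^2),\qquad \lambda_\star=\|F\|^{-1/2},\quad F(x,x')=\frac{W(x,x')}{1-W(x,x')}.$$

For any kernel $W'$ of rank $r$ we have $m_n\le r+n\|W_n-W'\|_{L^2}^2$. In particular $m_n=o(n)$ always.

An algorithm *recovers* the communities if, for some $c>0$, its output whp contains a vector $\tau\in\{\pm1\}^n$ with $\langle\tau,\sigma\rangle\ge cn$. Algorithms may be randomized. Revealed labels are those of uniformly chosen nodes.

**Theorem 1** (Oracle bound). *Let Assumption 1 hold with $\lambda<\lambda_\star$. No algorithm with a list of size $e^{o(n)}$ recovers the communities, even given $W_n$, all positions and $o(n)$ labels.*

**Theorem 2** (Every background). *There is a polynomial-time algorithm, given only $A$ and $n_0$ revealed labels, whose single output partition recovers the communities whenever Assumption 1 holds, $\lambda>\lambda_\star$ and $n_0/m_n\to\infty$.*

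**Remark 1** (Homogeneous model). For $W\equiv q_0^2$ we get $\lambda_\star=(q_0^{-2}-1)^{1/2}$, the transition of [2, Section 2.2].

### 2.2. Backgrounds of low effective rank

Without revealed labels, a list cannot be avoided.

**Proposition 1** (Lists are necessary). *For $\lambda>0$ and $\delta\in(0,\frac12)$, some model satisfying Assumption 1 has $m_n=O(n^{1/2-\delta})$ and requires lists of size at least $cn^{1/2-\delta}$. A single partition then requires at least $c\log n$ labels.*

**Theorem 3** (Recovery at the oracle threshold). *There is a polynomial-time algorithm, given only $A$, whose output list recovers the communities whenever Assumption 1 holds, $\lambda>\lambda_\star$, and $m_n=O(n^{1/2-\delta})$ for some $\delta>0$. The algorithm does not depend on $W_n$, $\lambda$ or $\delta$. Given $C\log n$ labels, with $C$ depending on $(W,\lambda,\varepsilon)$, it recovers the communities with a single partition.*

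**Corollary 1.** *For a fixed graphon with values in $[\varepsilon,1-\varepsilon]$, polynomial-time list recovery has threshold exactly $\lambda_\star$ in each of these cases:*

1. *$W$ has finite rank.*
2. *$|\nu_k|=O(k^{-b})$ for some $b>1$.*
3. *$W$ is $a$-Hölder, the positions lie in $[0,1]^D$, and $a>D/2$.*

Indeed $m_n$ is respectively $O(1)$, $O(n^{1/(2b)})$ and, by piecewise polynomial approximation, $O(n^{D/(D+2a)})$.

The proof of Theorem 3 has three steps.

1. A variance-corrected matrix, of the type used in [6], has an eigenspace of dimension $O_P(m_n)$ containing an informative direction.
2. We project held-out rows of the graph on this space. Their informative coordinate is close to a symmetric two-point Gaussian mixture, conditionally independent of the other coordinates. Its square has unusually small variance.
3. Many quadratic functions of the background may also have small variance. We remove most of them by alternating a fourth-moment filter with a truncation of its partial trace. Each round multiplies their mass by roughly $m_n^2/n$, which explains the exponent $1/2$.

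For the converse, consider $n$ i.i.d. vectors $z_i\in\mathbb R^r$. Under the null they are standard Gaussian. Under the alternative, $z_i=\sigma_iv+(I-vv^{\mathsf T})g_i+n^{-3}g_i'$, where $v$ is a uniform unit vector and $g_i,g_i'$ are standard Gaussian.

**Planted vector hypothesis.** *For $\delta\in(0,\frac12)$ and $r=\lfloor n^{1/2+\delta}\rfloor$, no polynomial-time test distinguishes these laws with vanishing error.*

This hypothesis is unproved. It is supported by low-degree lower bounds [11, 13]. The known lattice algorithms for the noiseless problem [14] do not tolerate inverse-polynomial noise.

**Theorem 4** (Optimality of the exponent). *Assume the planted vector hypothesis, and fix any $\lambda>0$ and $\delta\in(0,\frac12)$. Some model satisfying Assumption 1, with $W\equiv\frac12$ and $m_n=O(n^{1/2+\delta})$, admits no polynomial-time list recovery.*

## 3. CONCLUDING REMARKS

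For two symmetric classes, unknown heterogeneity of effective rank polynomially below $\sqrt n$ costs a polynomial list and leaves the oracle threshold unchanged. Polynomially above $\sqrt n$, and conditionally on the planted vector hypothesis, it can hide communities of any constant strength from efficient algorithms.

The boundary case $m_n=n^{1/2+o(1)}$ remains open. We have optimized neither the accuracy nor the running time, whose exponent is large. Extensions to more classes and to sparse graphs are also open.

## APPENDIX

### A. Lower bounds

**Proof of Theorem 1.** We use the standard second moment method. Revealed labels can be guessed at the cost of a factor $e^{o(n)}$ in the list size, so we ignore them.

Condition on the positions. Let $F_n$ be the matrix with entries $W_n/(1-W_n)$ and zero diagonal. Then $\|F_n/n\|\to\|F\|$ in probability, by $W_n\to W$ and the convergence of empirical spectra of square-integrable kernels [15].

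Let $L_\sigma$ be the likelihood ratio with respect to $\lambda=0$. With $\pi_i=\sigma_i\sigma'_i$,

$$\mathbb E_0L_\sigma L_{\sigma'}\le\exp(\lambda^2\pi^{\mathsf T}F_n\pi/2n).$$

Choose $p>1$ with $p\lambda^2\|F\|<1$, and let $G$ be the positive part of $p\lambda^2F_n/n$. For uniform $\pi$, Gaussian linearization gives

$$\mathbb Ee^{\pi^{\mathsf T}G\pi/2}\le\det(I-G)^{-1/2}\le e^{C\operatorname{tr}G}\le e^{C\sqrt n}.$$

By Hölder's and Hoeffding's inequalities, $\mathbb E_0\mathbb E_{\sigma,\sigma'}[L_\sigma L_{\sigma'}1\{\langle\sigma,\sigma'\rangle\ge c^2n/2\}]\le e^{-c'n}$. Under the planted law, $\mathbb E_\sigma L_\sigma\ge e^{-\sqrt n}$ whp. So whp two posterior samples have overlap at least $c^2n/2$ with exponentially small probability.

Suppose a set $\{\sigma:\langle\tau,\sigma\rangle\ge cn\}$ has posterior mass $w$. Two samples from it have mean overlap at least $c^2n$, so the preceding probability is at least $w^2c^2/2$. Thus $w$ is exponentially small, uniformly in $\tau$. A union bound over the list concludes. ∎

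**Proof of Proposition 1.** Let $r=\lfloor n^{1/2-\delta}\rfloor$, let positions be sequences of uniform signs, and set

$$W_n(x,x')=\tfrac12\prod_{l\le r}(1+\lambda x_lx_l'/\sqrt n).$$

Then $W_n\to\frac12$ uniformly and $m_n\le1+n\|W_n-\frac12\|_{L^2}^2=O(r)$.

Given $A$, the vector $\sigma$ is exchangeable with the $r$ coordinate vectors of the positions. Their Gram matrix has norm at most $2n$ whp. So each $\tau$ has overlap at least $cn$ with at most $2/c^2$ of them, and a list of size $l$ succeeds with probability at most $2l/(c^2r)+o(1)$. Guessing $n_0$ labels gives $l=2^{n_0}$. ∎

**Proof of Theorem 4.** Put $t=\operatorname{artanh}(\lambda/\sqrt n)$. Let positions be standard Gaussian sequences, with first $r-1$ coordinates $\zeta$. Let $W_n$ be $\frac12e^{t\langle\zeta,\zeta'\rangle}$ clipped to $[\frac14,\frac34]$. Then $\|W_n-\frac12\|_{L^2}^2\le Cr/n$, so $m_n=O(r)$.

Given $z_1,\dots,z_n$, draw a graph with edge probabilities $\min(1,e^{t\langle z_i,z_j\rangle}/(2\cosh t))$. Note that $e^{t\sigma_i\sigma_j}=\cosh t\,(1+\lambda\sigma_i\sigma_j/\sqrt n)$. Under the alternative, whp no pair is clipped, and the noise changes each probability by $O(n^{-5/2})$. So the graph is within $o(1)$ of (1) in total variation.

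Run a supposed recovery algorithm. For each $\tau$ in its list, put $w=\frac1n\sum_i\tau_iz_i$. Whp all these vectors have $|w|\le2$. Compute

$$\frac1n\sum_i\cos\langle w,z_i\rangle-e^{-|w|^2/2}.$$

By symmetrization and contraction, this is within $O_P(\sqrt{r/n})$ of its population value, uniformly over $|w|\le2$. That value is zero under the null.

Under the alternative, some $w$ has $a=\langle w,v\rangle\in[c/2,2]$. Its population value is $e^{-(|w|^2-a^2)/2}(\cos a-e^{-a^2/2})+o(1)\le-c'$. Thresholding at $-(r/n)^{1/4}$ contradicts the hypothesis. ∎

### B. The informative eigenspace

From now on $\lambda>\lambda_\star$ and $m=m_n$.

#### B.1. Reductions

*Parameters.* The algorithms use finitely many rational parameters. They try the first $\lfloor\log n\rfloor$ tuples in a fixed enumeration and merge the lists. It therefore suffices that, for each $\epsilon>0$, some member of a finite set of tuples succeeds with probability at least $1-\epsilon$ for large $n$, with an overlap constant independent of $\epsilon$.

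*Rounding.* It suffices to find a unit vector $w$ with $\langle w,\sigma\rangle\ge c\sqrt n$. Clipping the entries of $\sqrt n\,w$ at $\pm2/c$ changes its inner product with $\sigma$ by at most $cn/2$. Independent signs whose means are $c/2$ times the clipped entries then have overlap at least $c^2n/5$ whp.

*Held-out nodes.* We set aside $o(n)$ nodes and keep writing $n$ for the number that remain. This changes $\lambda$ and $m$ by factors $1+o(1)$.

*Cells.* Set aside $k$ anchor nodes, as in sampling proofs of the weak regularity lemma. The *cell* of another node is its pattern of adjacencies to the anchors. Let $\mathbb P'$ be the law under which anchor edges are drawn with $\lambda=0$. Given the anchor positions,

$$\mathbb E'(d\mathbb P/d\mathbb P')^2\le(1+C/n)^{kn}\le e^{Ck}.\tag{2}$$

Under $\mathbb P'$ the pairs (position, cell) are then i.i.d. and independent of $\sigma$.

For the limit kernel, the conditional mean of $W(x,x')$ given the anchor positions and the two cells converges to $W(x,x')$ in $L^2$ as $k\to\infty$. This is martingale convergence. Indeed, for each eigenpair $(\nu,\varphi)$ of $W$, the average of $A_{ia}\varphi(x_a)$ over anchors $a$ tends to $\nu\varphi(x_i)$. For fixed $k$, the cells under $W_n$ and $W$ can be coupled to agree whp.

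So for any $\alpha>0$, large $k$, and anchor positions outside a set of small probability, some symmetric table $\bar W$ indexed by cells satisfies

$$\|W_n-\bar W\|_{L^2}\le\alpha^2.\tag{3}$$

Its entries can be taken from a finite rational grid in $[\varepsilon/2,1-\varepsilon/2]$.

We fix such positions, include the cell in $x_i$, and work under $\mathbb P'$. All later failure probabilities can be made arbitrarily small for fixed $k$, so (2) transfers the conclusions to $\mathbb P$.

#### B.2. The matrix

Take $|\beta-\lambda_\star|\le\alpha^2$, and define

$$Y_{ij}=\frac{A_{ij}-\bar W_{ij}}{\sqrt n(1-\bar W_{ij})}\ \ (i\ne j),\qquad Y_{ii}=0,\qquad H=Y-\beta\,\mathcal D\Big(\big\{\textstyle\sum_jY_{ij}^2\big\}_i\Big).$$

Couple $A$ through common uniform variables with the graph $A^0$ having $\lambda=0$. Call *label-free* any function of the positions, cells and these uniforms. Such a function is independent of $\sigma$.

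Define $X$ and $B$, with zero diagonals, and $K$ by

$$X_{ij}=\frac{A^0_{ij}-W_{n,ij}}{\sqrt n(1-\bar W_{ij})},\quad B_{ij}=\frac{W_{n,ij}-\bar W_{ij}}{\sqrt n(1-\bar W_{ij})},\quad K_{ij}=\frac{\lambda W_{n,ij}}{n(1-\bar W_{ij})}.$$

Let $s_{ij}$ be the variance of $X_{ij}$ given the positions. Put

$$D_i=\beta\sum_j(s_{ij}+B_{ij}^2),\quad X_0=X-\mathcal D(D),\quad S=\mathcal D(\sigma)K\mathcal D(\sigma),\quad H_1=X_0+S.$$

The entries of $A-A^0$ have variance $O(n^{-1/2})$. The scalar and matrix Bernstein inequalities therefore give, whp,

$$H=H_1+B+\Delta,\qquad\|\Delta\|\le n^{-1/4}\log n.\tag{4}$$

We use the following known bound. For a symmetric matrix $X$ with independent centered entries bounded by $C/\sqrt n$, and bounded deterministic $D$, whp $\|X\|\le C$ and

$$\lambda_{\max}(X-\mathcal D(D))\le\max_i\Big(\beta^{-1}+\beta\sum_js_{ij}-D_i\Big)+o(1).$$

It follows from the spectral inclusion of [16] and Lehner's variational formula [17] evaluated at $\beta I$. Hence whp $\lambda_{\max}(X_0)\le1/\beta+\alpha/2$ and $\|H_1\|\le C$.

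**Lemma 1** (The spike). *For small $\alpha$, the following hold with constants depending only on $(W,\lambda,\varepsilon)$.*

1. *Whp the top eigenvalue $\theta_1$ of $H_1$ exceeds both $\theta_0=1/\beta+\alpha$ and the second eigenvalue by $c$.*
2. *Its unit eigenvector $u$ can be signed so that $\langle u,\mathcal D(\sigma)\phi\rangle\ge cc_1$ whp, for each label-free $\phi$ with entries in $[c_1,C_1]n^{-1/2}$.*
3. *For label-free $M$, $|Mu|=O_P(\|M\|_F/\sqrt n)$. Also $\|u\|_\infty^2=O_P(\log n/n)$ and $\|u\|_4^4=O_P(1/n)$.*

*Proof.* For $\theta\in[\theta_0,C]$, let $R=(\theta-X_0)^{-1}$. Let $g$ be its diagonal part, with entries $g_i\in[c,2/\alpha]$. Schur's formula and the Hanson–Wright inequality give, uniformly in $i$,

$$1/g_i=\theta+D_i-\sum_js_{ij}g_j+o(1).$$

Here we used that deleting node $i$ changes the other $g_j$ by $\sum_jR_{ij}^2/R_{ii}=O(1)$ in total.

Let $\psi$ be the Perron eigenfunction of $F$, with $F\psi=\lambda_\star^{-2}\psi$ and $\int\psi=1$. It is bounded above and away from zero. Take $\theta=\theta_0$ and average the last display with weights $\psi(x_i)/n$. By (3), $ns_{ij}$ and $n(s_{ij}+B_{ij}^2)$ differ from $F(x_i,x_j)$ by $O(\alpha^2)$ on average. Thus

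$$\frac1n\sum_i\psi(x_i)\Big(\frac1{g_i}+\frac{g_i}{\lambda_\star^2}-\frac2{\lambda_\star}\Big)\le C\alpha,$$

with $C$ independent of $\alpha$. The bracket equals $(g_i-\lambda_\star)^2/(g_i\lambda_\star^2)$. So $\min(g_i,\lambda_\star)$ is within $C\sqrt\alpha$ of $\lambda_\star$ in root mean square. By monotonicity of the Perron eigenvalue,

$$\lambda_{\max}(g^{1/2}Kg^{1/2})\ge\lambda/\lambda_\star-C\sqrt\alpha>1+c\quad\text{at }\theta=\theta_0,\tag{5}$$

once $\alpha$ is small. We fix such an $\alpha$.

The entries of $g^{1/2}Kg^{1/2}$ lie in $[c/n,C/n]$. By Hopf's inequality [18], its other eigenvalues are in modulus at most $(C-c)/(C+c)$ times the first.

Write $\mathcal D(\sigma)R\mathcal D(\sigma)=g+\tilde R$. For label-free $\phi$ with $\|\phi\|_\infty\le Cn^{-1/2}$, orthogonality of the products $\sigma_i\sigma_j$ gives $\mathbb E_\sigma|\phi^{\mathsf T}\tilde RK|^2\le C\|R\|_F^2/n^2\le C/n$. Hence

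$$|\phi^{\mathsf T}\tilde RK|=o(1),\qquad\|K\tilde RK\|_F=o(1)\tag{6}$$

in probability, uniformly in $\theta$ by Lipschitz continuity.

Consequently $\operatorname{tr}(R^{1/2}SR^{1/2})^l-\operatorname{tr}(Kg)^l\to0$ for every $l\ge3$. The Frobenius norms are bounded, so the leading eigenvalues of $R^{1/2}SR^{1/2}$ and $g^{1/2}Kg^{1/2}$ agree up to $o(1)$.

The number of eigenvalues of $H_1$ above $\theta$ equals the number of eigenvalues of $R^{1/2}SR^{1/2}$ above 1. The latter eigenvalues are Lipschitz in $\theta$. So (5) and Hopf's gap prove part 1.

At $\theta=\theta_1$ we have $u=RSu$. Put $h=K\mathcal D(\sigma)u$, so that $\mathcal D(\sigma)u=(g+\tilde R)h$ and $|h|\ge c$. By (6), $h=Kgh+o(1)$. By the gap, $h$ is, up to sign, within $o(1)$ of a Perron vector of $Kg$, whose entries are of order $n^{-1/2}$. Also $\langle u,\mathcal D(\sigma)\phi\rangle=\phi^{\mathsf T}gh+o(1)$ by (6). This proves part 2.

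Finally $|Mu|\le\sup_\theta\|MR\,\mathcal D(\sigma)K\|_F$. For fixed $\theta$ this is the norm of a Rademacher sum, with $L^p$ norm at most $C\sqrt{p/n}\,\|M\|_F$. The same bound holds with $\partial_\theta R$ in place of $R$, and hence for the supremum. Taking coordinate vectors for $M$, with $p=4$ and $p=\log n$, completes part 3. ∎

#### B.3. Restoring the background

For a new independent position $x$, define

$$r_x=\Big\{\frac{W_n(x,x_j)-\bar W(x,x_j)}{1-\bar W(x,x_j)}\Big\}_{j=1}^n,\qquad\Gamma=\mathbb E_x\,r_xr_x^{\mathsf T}.$$

From a finite grid, choose an interval whose endpoints lie on either side of $\theta_1$ and which contains no other eigenvalue of $H_1$. We take the endpoints at distance at least $c$ from the spectrum of $H_1$. Let $\Pi=UU^{\mathsf T}$ be the spectral projector of $H$ on this interval, with $U$ an $n\times d$ isometry. Put

$$\hat u=\Pi u/|\Pi u|,\qquad\Pi_\perp=\Pi-\hat u\hat u^{\mathsf T},\qquad\gamma=\sqrt{m/n}+n^{-1/4}\log n.$$

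Let $P$ project on the eigenvalues of $H$ of modulus above a constant larger than $\|H-B\|+1$.

**Lemma 2** (The background separates from the spike).

1. *$d$ and $\operatorname{rank}P$ are $O_P(m)$, and $|\hat u-u|=O_P(\gamma)$.*
2. *Some label-free $M_0$ with $\|M_0\|_F^2=O_P(m)$ satisfies $|\Pi_\perp y|\le C|M_0y|+O_P(\gamma)|y|$, uniformly in $y$.*
3. *Whp $\|U^{\mathsf T}\Gamma U\|\le C\log n$. Also $\operatorname{tr}(I-P)\Gamma=O_P(m\log n)$ and $\hat u^{\mathsf T}\Gamma\hat u=O_P(\gamma^2\log n)$.*

*Proof.* Split $W_n$ into a head, made of its at most $m$ eigenpairs $(\nu,\varphi)$ with $|\nu|>n^{-1/2}$, and a tail of squared $L^2$ norm at most $m/n$. Let $Q$ project on the span of the restrictions to single cells of the constant vector and of the head vectors $\{\varphi(x_j)\}_j$. Its rank is $O(m)$.

The vector $r_x$ and the rows of $B$ lie in this span, up to the tail and the omitted diagonal. Since $\sum\nu^2\varphi(x)^2\le1$, the square of the head at $(x,x)$ is at most $\sum_{\rm head}\varphi(x)^2$, whose mean is at most $m$. So the label-free matrix $J\succeq0$ defined by

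$$|Jy|^2=|Qy|^2+|B(I-Q)y|^2+|\Gamma^{1/2}(I-Q)y|^2$$

has $\|J\|_F^2=O_P(m)$. In particular $B$ has $O_P(m)$ singular values above any constant. Weyl's inequalities and (4) give the two rank bounds.

Let $G,G_1,G_0$ be the resolvents of $H,H_1,X_0$ at a bounded nonreal $\zeta$. By (4), $\|GB\|\le C/|\Im\zeta|$, and so $|GBy|\le C|Jy|/|\Im\zeta|$. We also have

$$G-G_1=-G(B+\Delta)G_1,\qquad G_1=G_0-G_0SG_1.$$

Put $M_0^2=\int|\Im\zeta|^2G_0^*J^2G_0$, integrated over a large disc centered at 0. Then $\|M_0\|_F\le C\|J\|_F$, and $\mathbb E_\sigma\|M_0S\|_F^2\le C\|M_0\|_F^2/n$.

For fixed smooth compactly supported $f$, apply the Helffer–Sjöstrand formula with an extension satisfying $|\bar\partial\tilde f|\le C|\Im\zeta|^4$. It gives

$$|(f(H)-f(H_1))y|\le C|M_0y|+C(\|M_0S\|_F+\|\Delta\|)|y|=C|M_0y|+O_P(\gamma)|y|.$$

Take $f$ supported in the chosen interval and equal to 1 near $\theta_1$, and take $y=u$. Lemma 1(3) gives $|\Pi u-u|=O_P(\gamma)$. Next take $f=1$ on the interval, with $f(H_1)=uu^{\mathsf T}$. Since $\Pi_\perp u=0$, we obtain part 2.

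We now claim that whp

$$\Gamma\preceq C(B^2+\log n\cdot I).\tag{7}$$

Add $n$ independent positions $x_i'$ and form the $2n\times2n$ version of $B$. Its rows $\rho_i,\rho_i'$ have bounded norm. Put $Z=\sum_i(\rho_i\rho_i^{\mathsf T}+\rho_i'\rho_i'^{\mathsf T})+C_1\log n\cdot I$. Given the unordered pairs $\{x_i,x_i'\}$, the matrix

$$Z^{-1/2}\sum_i(\rho_i'\rho_i'^{\mathsf T}-\rho_i\rho_i^{\mathsf T})Z^{-1/2}$$

is a Rademacher series with variance at most $C/(C_1\log n)$. For large $C_1$, its norm is at most $\frac12$ with probability $1-n^{-10}$. On that event $\sum\rho_i'\rho_i'^{\mathsf T}\preceq3\sum\rho_i\rho_i^{\mathsf T}+C_1\log n\cdot I$. Restricting to the original columns and averaging over the $x_i'$ proves (7).

By (4), $\|B\Pi\|$ and $\|B(I-P)\|$ are bounded. So (7) bounds $\|\Gamma^{1/2}\Pi\|^2$ and $\|\Gamma^{1/2}(I-P)\|^2$ by $C\log n$. The matrix $\Gamma^{1/2}(I-P)$ is within squared Frobenius distance $O_P(m)$ of a matrix of rank $O(m)$. This gives the trace bound.

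Lastly, $|Ju|=O_P(\gamma)$ by Lemma 1(3). Thus $(H-\theta_1)\Pi u=\Pi(B+\Delta)u$ has norm $O_P(\gamma)$. So does $(H_1-\theta_1)\hat u$, and therefore so does $B\hat u$. For $w=\hat u-(I-Q)u$ we get $|w|+|Bw|=O_P(\gamma)$. By (7),

$$|\Gamma^{1/2}\hat u|\le|Ju|+|\Gamma^{1/2}w|=O_P(\gamma\sqrt{\log n}).\qquad∎$$

Lemmas 1 and 2 imply that whp

$$\langle\hat u,\sigma\rangle\ge c\sqrt n,\qquad|\Pi_\perp\sigma|=o(\sqrt n).\tag{8}$$

**Proof of Theorem 2.** Let $\ell$ equal $2n\sigma_i/n_0$ on half of the labelled nodes, and zero elsewhere. Averaging over the choice of these nodes gives $\mathbb E|\Pi(\ell-\sigma)|^2\le Cnd/n_0$, which is $o(n)$ in probability. By (8), the normalization of $\Pi\ell$ has inner product at least $c\sqrt n$ with $\sigma$. Round it. Try at most $\sqrt{n_0}$ parameter tuples, and select the partition that best fits the other half of the labels. Hoeffding's inequality concludes. ∎

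### C. Projecting held-out rows

Assume now $m=O(n^{1/2-\delta})$, with $\delta<\frac12$. Put $L=n^{(1-\delta)/2}$. A quantity is *negligible* if it is $O(n^{-c})$ for some $c>0$ depending only on $\delta$.

Set aside $\lfloor n/\log n\rfloor$ test nodes before constructing $H$. Condition on the other nodes and the edges among them. We do so on an event of probability close to one on which the $O_P$ bounds that we use hold with fixed constants.

A test node with position $x$ and label $\varsigma$ provides a row, normalized like a row of $\sqrt n\,Y$:

$$y=r_x+\varsigma\ell_x+\xi,\qquad(\ell_x)_j=\frac{\lambda\sigma_jW_n(x,x_j)}{\sqrt n(1-\bar W(x,x_j))}.$$

These rows are i.i.d. Given $(x,\varsigma)$, the $\xi_j$ are independent, centered and bounded. Their variances are $s_j(x)+O(n^{-1/2})$, where $s_j(x)\ge c$ is the variance at $\lambda=0$.

The algorithm adds its own standard Gaussian vector $N$ and forms $z=U^{\mathsf T}y+N\in\mathbb R^d$. By Lemma 2, $\|\mathbb Ezz^{\mathsf T}\|\le C\log n$. Our target is $v=U^{\mathsf T}\hat u$. Write

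$$z=tv+z_\perp\ \ (z_\perp\perp v),\qquad b(x)=\langle u,\ell_x\rangle,\qquad s(x)=1+\sum_js_j(x)u_j^2.$$

#### C.1. An almost independent coordinate

The following Stein-type estimate requires no delocalization of $U$.

**Lemma 3.** *Let $\xi$ have independent centered entries bounded by $C$, with covariance matrix $\Xi$. Let $Z=U^{\mathsf T}\xi+N$. For $a\in\mathbb R^n$ and smooth bounded $\phi$ with bounded gradient,*

$$\big|\mathbb E[\langle a,\xi\rangle\phi(Z)]-\mathbb E\langle U^{\mathsf T}\Xi a,\nabla\phi(Z)\rangle\big|\le C'\|a\|_\infty\sqrt d\,\|\phi(Z)\|_{L^2}.$$

*Moreover $|\mathbb E\nabla\phi(Z)|\le\|\phi(Z)\|_{L^2}$.*

*Proof.* The function $\bar\phi(w)=\mathbb E\phi(w+N)$ is entire. Bessel's inequality for Hermite polynomials gives $\|\nabla^l\bar\phi(w)\|_F^2\le l!\,\mathbb E\phi(w+N)^2$. The case $l=1$ yields the last claim.

Let $U_j$ be the rows of $U$, let $w=U^{\mathsf T}\xi$, and let $\xi_j'$ be an independent copy of $\xi_j$. Then

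$$\mathbb E[\xi_j\bar\phi(w)]=\mathbb E[\xi_j'\,\bar\phi(w+(\xi_j'-\xi_j)U_j)].$$

Expand the right side at $w$. The constant term vanishes, and the linear term is $\Xi_{jj}\mathbb E\langle U_j,\nabla\bar\phi(w)\rangle$.

We have $|U_j|\le1$ and $\sum_jU_jU_j^{\mathsf T}=I$. So every tensor $\mathcal T$ of order $l\ge2$ satisfies

$$\sum_j|\mathcal T(U_j^{\otimes l})|\le\sum_j|U_j|\,\|\mathcal T(U_j,\cdot)\|_F\le\sqrt d\,\|\mathcal T\|_F.$$

Multiply by $a_j$ and sum over $j$. The terms of order $l\ge2$ contribute at most $\|a\|_\infty\sqrt d\,\|\phi(Z)\|_{L^2}\sum_l(2C)^{l+1}/\sqrt{l!}$. ∎

Let $\mathcal W_2$ denote the quadratic transport distance. We use two known inequalities on $\mathbb R$. First, the squared distance of a law to $\mathcal N(0,s)$ is at most $s^2$ times its relative Fisher information [19]. Second, $\mathcal W_2^2(\cdot,\mu)\le C\,\mathrm{KL}(\cdot\,\|\,\mu)$ for $\mu=\frac12\mathcal N(b,s)+\frac12\mathcal N(-b,s)$, uniformly over $|b|\le C$ and $1\le s\le C$ [20].

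**Lemma 4** (Coupling). *There are a uniform sign $\varsigma^\circ$ and a standard Gaussian $N^\circ$, independent of each other and of $(x,z_\perp)$, such that $t^\circ=\varsigma^\circ b(x)+\sqrt{s(x)}N^\circ$ satisfies*

$$\mathbb E(t-t^\circ)^2\le Cn^{-1/2}\log^3n.\tag{9}$$

*Proof.* Put

$$\gamma_x=|\Pi_\perp\mathcal D(\{s_j(x)\}_j)u|+|\Pi_\perp\ell_x|+n^{-1/4}\log n.$$

Then $\mathbb E_x\gamma_x^2\le Cn^{-1/2}\log^2n$. For the first term, use Lemma 2(2) and then Lemma 1(3) with $M^2=\mathbb E_x[\mathcal D(\{s_j(x)\})M_0^2\mathcal D(\{s_j(x)\})]$. For the second, use $\mathbb E_\sigma|M_0\ell_x|^2\le C\|M_0\|_F^2/n$.

Condition on $(x,\varsigma)$. Let $Z$ be as in Lemma 3, and put $\tilde t=\langle v,Z\rangle$. Apply Lemma 3 with $a=u$, the bound on $|\hat u-u|$, and Gaussian integration by parts in $N$. They give

$$|\mathbb E[\tilde t\phi(Z)]-s(x)\mathbb E\partial_v\phi(Z)|\le C\gamma_x\|\phi(Z)\|_{L^2}.$$

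So the density $p$ of $Z$ satisfies $\mathbb E(\tilde t+s(x)\partial_v\log p)^2\le C\gamma_x^2$. This bounds the mean Fisher information of the law of $\tilde t$ given $z_\perp$, relative to $\mathcal N(0,s(x))$. Hence $\tilde t$ is within $C\gamma_x$ in $L^2$ of $\sqrt{s(x)}N_1$, for a standard Gaussian $N_1$ independent of $(x,\varsigma,z_\perp)$.

Now $t=\langle\hat u,r_x\rangle+\varsigma\langle\hat u,\ell_x\rangle+\tilde t$. By Lemma 2(3), the bound (9) holds with $t_1=\varsigma b(x)+\sqrt{s(x)}N_1$ in place of $t^\circ$.

It remains to decouple $\varsigma$ from $z_\perp$. Let $\varsigma$ vary in $[-1,1]$. The score of $y$ in this parameter is $\langle a,\xi\rangle$, where $\Xi a=\ell_x$ and $\|a\|_\infty\le Cn^{-1/2}$. By Lemma 3,

$$|\partial_\varsigma\mathbb E\phi(z_\perp)|\le C\gamma_x\|\phi(z_\perp)\|_{L^2}.$$

So $z_\perp$ has Fisher information at most $C\gamma_x^2$ about $\varsigma$. Its laws at $\varsigma=\pm1$ are therefore within Hellinger distance $C\gamma_x$. It follows that $\pi=\mathbb P(\varsigma=1\mid x,z_\perp)$ satisfies $\mathbb E[(2\pi-1)^2\mid x]\le C\gamma_x^2$.

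Given $(x,z_\perp)$, the law of $t_1$ has relative entropy at most $(2\pi-1)^2$ with respect to the symmetric mixture. The second transport inequality gives the coupling. ∎

We clip $N^\circ$ at $\pm\log n$. This preserves (9) and changes its first four moments by $o(1)$.

#### C.2. Weights

We next bound $|z|$ and make $b$ and $s$ almost constant. Let $\chi$ be Lipschitz with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Fix a small $\eta>0$. Choose one test node, with row $y_0$, as a center, and condition on it. For test nodes in the cell of the center, put

$$\omega=\chi\Big(\frac{|P(y-y_0)|^2}{\eta^2n}\Big)\chi\Big(\frac{|z|^2}L\Big),\qquad\omega^\circ=\chi\Big(\frac{|P(r_x-y_0)|^2}{\eta^2n}\Big)\chi\Big(\frac{|z_\perp|^2}L\Big).$$

Both weights are zero in other cells. The algorithm can compute $\omega$, while $\omega^\circ$ is a function of $(x,z_\perp)$. Constants multiplying negligible terms may depend on $\eta$. Those in $O(\eta)$ do not.

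*Positive mass.* By separability of $L^2$, some set of positions of positive probability has all its rows $W(x,\cdot)$ within $c\eta$ of one another. One cell holds at least a fraction $2^{-k}$ of this set. Since $W_n\to W$ and empirical norms concentrate, all but a vanishing fraction of pairs in that part have $|r_x-r_{x'}|\le\eta\sqrt n/2$. Also $\mathbb E|P(y-r_x)|^2\le Cm$, and $\mathbb P(|z|^2>L)\le Cm\log n/L$ is negligible.

The algorithm tries $\lfloor\log n\rfloor$ centers, which it does not use again. Whp one of them gives $\mathbb E(\omega^\circ)^2\ge c_\eta>0$. We fix that center.

*Homogeneity.* By Lemma 2(3), $|(I-P)r_x|\le\eta\sqrt n$ outside an exceptional set of probability $O(m\log n/n)$. Two nonexceptional positions with $\omega^\circ>0$ therefore have $|r_x-r_{x'}|\le5\eta\sqrt n$. By Cauchy–Schwarz and $\|u\|_4^4\le C/n$, they satisfy

$$b(x)=b_0+O(\eta),\qquad s(x)=s_0+O(\eta).\tag{10}$$

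Here $1\le s_0\le C$. Also $c\le b_0\le C$, since Lemma 1(2) gives $b(x)\ge c$ for all but a vanishing fraction of $x$. On the exceptional set we redefine $(b,s)=(b_0,s_0)$ in $t^\circ$. This preserves (9). Put $z^\circ=t^\circ v+z_\perp$.

*Comparison.* We have

$$|P(y-y_0)|^2-|P(r_x-y_0)|^2=2\langle P(r_x-y_0),y-r_x\rangle+|P(y-r_x)|^2.$$

Its second moment is $O(n+m^2)=O(n)$. So the first factors of $\omega$ and $\omega^\circ$ differ by $O(1/n)$ in mean square.

The second factors differ only when $|z|^2>L$, and then by at most $C\min(1,t^2/L)$. Hence

$$L^2\mathbb E(\omega-\omega^\circ)^2\le C\Big(\frac{L^2}n+\log^4n\ \mathbb P(|z|^2>L)+L\,\mathbb E(t-t^\circ)^2\Big),\tag{11}$$

which is negligible. Moreover, for $j=1,2$,

$$\|\omega^jzz^{\mathsf T}-(\omega^\circ)^jz^\circ z^{\circ\mathsf T}\|_F\le C\sqrt L\,|t-t^\circ|+CL|\omega-\omega^\circ|,\tag{12}$$

and the right side has negligible mean square.

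#### C.3. Whitening

Split the remaining test nodes into a constant number of equal batches. On the first batch, let $\bar\omega$ be the average of $\omega^2$, and let $\hat\Sigma$ be the average of $\omega^2zz^{\mathsf T}/\bar\omega$. Put $T=\hat\Sigma^{-1/2}$.

Let $\mathbb E^\circ$ be expectation under the law tilted by $(\omega^\circ)^2$, and let $\Sigma=\mathbb E^\circ z^\circ z^{\circ\mathsf T}$. Then $\frac12I\preceq\Sigma\preceq C\log n\cdot I$. The lower bound holds because each coordinate contains Gaussian noise of variance at least $1-o(1)$ given $x$, and the cutoff on $|z_\perp|$ acts with vanishing probability. By (12) and matrix Bernstein, $\|\hat\Sigma-\Sigma\|$ is negligible whp.

We need a finer bound on the part of $\hat\Sigma v$ orthogonal to $v$, which is the average of $\omega^2tz_\perp/\bar\omega$. The average of $(\omega^\circ)^2t^\circ z_\perp$ is centered and has mean square $O(L\log n/n)$. For the difference, note that

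$$|\omega^2t-(\omega^\circ)^2t^\circ|\le|t-t^\circ|+C\log n\,|\omega-\omega^\circ|.$$

The empirical second moment of $z_\perp1\{|z_\perp|^2\le2L\}$ has norm $O(\log n)$ whp. By Cauchy–Schwarz, (9) and (11), this part of $\hat\Sigma v$ has squared norm at most $n^{-1/2}\log^5n$ whp.

Delete this part and its transpose from $\hat\Sigma$, and let $T^\circ$ be the inverse square root of the result. Then $T^\circ$ preserves $\mathbb Rv$ and $v^\perp$, and

$$\|T\|,\|T^\circ\|\le2,\qquad\|T-T^\circ\|_F^2\le Cn^{-1/2}\log^5n,\qquad\|T^\circ\Sigma T^\circ-I\|=o(1).\tag{13}$$

We condition on the first batch from now on.

### D. Extracting the informative direction

Work in the space of symmetric $d\times d$ matrices with the Frobenius inner product. For operators on this space, $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Put $E=vv^{\mathsf T}$. Call the matrices $vh^{\mathsf T}+hv^{\mathsf T}$ with $h\perp v$ *odd*, and their orthogonal complement *even*. Let $\mathcal O$ project on the odd matrices.

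Choose a rational constant $\kappa>0$ with $\kappa\le2b_0^4/(b_0^2+s_0)^2$. Choose a smooth compactly supported $f$ with values in $[0,1]$, equal to 1 on $[0,2-\frac23\kappa]$ and to 0 on $[2-\frac13\kappa,\infty)$.

Each further batch gives $n_1\asymp n/\log n$ disjoint pairs of nodes. From these, form

$$e=\frac{\omega\omega'}{\sqrt2\,\bar\omega}\,T(zz^{\mathsf T}-z'z'^{\mathsf T})T,\qquad\hat{\mathcal M}=\frac1{n_1}\sum e\otimes e,\qquad\mathcal P=f(\hat{\mathcal M}).$$

We call the contraction $\mathcal P$ a *filter*. Put $\rho=L\log^4n/n$.

**Lemma 5** (One filter). *Whp $\|\mathcal PE-E\|_F=O(\eta)$. For any contraction $\mathcal A$ independent of the batch, whp*

$$\|\mathcal O\mathcal P\mathcal A\|_F\le n^{-c}\|\mathcal O\mathcal A\|_F+\sqrt\rho\,\|\mathcal A\|_F+n^{-c},$$

*where $c>0$ depends only on $\delta$.*

*Proof.* Define $e^\circ,\hat{\mathcal M}^\circ,\mathcal P^\circ$ in the same way from $\omega^\circ,z^\circ,T^\circ$. By (11)–(13) and $\|\mathbb Ezz^{\mathsf T}\|\le C\log n$, the quantity $\mathbb E\|e-e^\circ\|_F^2$ is negligible.

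Write $\hat{\mathcal M}=\Phi^*\Phi$, where $\Phi$ has rows $e/\sqrt{n_1}$. The map $\Phi\mapsto f(\Phi^*\Phi)$ is Lipschitz in Frobenius norm, as one sees by applying $x\mapsto f(x^2)$ to the Hermitian dilation of $\Phi$. So $\|\mathcal P-\mathcal P^\circ\|_F$ is negligible whp. It suffices to study $\mathcal P^\circ$.

*The population operator.* Write $T^\circ z^\circ=\bar tv+w$, with $w\perp v$. Up to a factor $1+o(1)$, the operator $\mathcal M=\mathbb E\hat{\mathcal M}^\circ$ is the covariance of $(\bar tv+w)(\bar tv+w)^{\mathsf T}$ under $\mathbb E^\circ$. Given $(x,w)$, the variable $\bar t$ is symmetric. By (10) and (13),

$$\mathbb E^\circ[\bar t^2\mid x,w]=1+O(\eta),\qquad\mathbb E^\circ[\bar t^4\mid x,w]\le3-\kappa+O(\eta).$$

By symmetry, $\mathcal M$ commutes with $\mathcal O$. A unit odd matrix has quadratic form $\sqrt2\,\bar t\langle h,w\rangle$ with $|h|=1$, whose variance is $2+O(\eta)$. Thus $f(\mathcal M)\mathcal O=0$ for small $\eta$.

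Put $\mu=\langle E,\mathcal ME\rangle\le2-\kappa+O(\eta)$. For any function $q$ of $w$, $|\mathrm{Cov}^\circ(\bar t^2,q)|\le O(\eta)\sqrt{\mathrm{Var}^\circ q}$. Therefore

$$\|(I+\mathcal M)^{-1/2}(\mathcal M-\mu)E\|_F=O(\eta).$$

The function $\sqrt{1+x}/(x-\mu)$ is bounded on $x\ge2-\frac23\kappa$. So $\|f(\mathcal M)E-E\|_F=O(\eta)$.

*Sampling error.* Since $\|e^\circ\|_F\le CL$, matrix Bernstein gives, whp,

$$\|(I+\mathcal M)^{-1/2}(\hat{\mathcal M}^\circ-\mathcal M)(I+\mathcal M)^{-1/2}\|\le C\sqrt{L^2\log n/n_1}.$$

This is negligible, and hence so is $\|(I+\hat{\mathcal M}^\circ)^{-1}-(I+\mathcal M)^{-1}\|$. As $f(x)$ is a smooth function of $(1+x)^{-1}$, the norm $\|\mathcal P^\circ-f(\mathcal M)\|$ is negligible too. This proves the first claim, and also $\|\mathcal P^\circ\mathcal O\|\le n^{-c}$.

*From even to odd.* Reversing both values of $\bar t$ in a pair preserves its law and the even part $e_{\rm e}$ of $e^\circ$. It reverses the odd part $e_{\rm o}$. So we may condition on everything except these signs and write the off-diagonal block of $\hat{\mathcal M}^\circ$ as

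$$\mathcal E=\frac1{n_1}\sum_i\epsilon_i\,e_{{\rm o},i}\otimes e_{{\rm e},i}.$$

The $\epsilon_i$ are independent uniform signs, and $\|e_{{\rm o},i}\|_F^2\le CL\log^2n$. The even block $\hat{\mathcal M}_{\rm ee}$ does not depend on the signs.

For bounded nonreal $\zeta$, put $\mathcal R=(\hat{\mathcal M}^\circ-\zeta)^{-1}$ and $\mathcal R_{\rm e}=(\hat{\mathcal M}_{\rm ee}-\zeta)^{-1}$. Block inversion gives $\mathcal R_{\rm oe}=-\mathcal R_{\rm oo}\mathcal E\mathcal R_{\rm e}$. For a fixed even matrix $Z$,

$$\mathbb E_\epsilon\|\mathcal E\mathcal R_{\rm e}Z\|_F^2\le\frac{CL\log^2n}{n_1}\langle\mathcal R_{\rm e}Z,\hat{\mathcal M}_{\rm ee}\mathcal R_{\rm e}Z\rangle\le\frac{CL\log^2n}{n_1|\Im\zeta|^2}\|Z\|_F^2.$$

Sum over the columns of $(I-\mathcal O)\mathcal A$, use $\|\mathcal R_{\rm oo}\|\le1/|\Im\zeta|$, and apply the Helffer–Sjöstrand formula. This gives

$$\mathbb E\|\mathcal O\mathcal P^\circ(I-\mathcal O)\mathcal A\|_F^2\le\frac{C\rho}{\log n}\|\mathcal A\|_F^2.$$

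Markov's inequality completes the proof. ∎

**Proof of Theorem 3.** For a contraction $\mathcal A$ and an orthonormal basis $(E_a)$ of symmetric matrices, define the partial trace

$$V(\mathcal A)=\sum_a(\mathcal AE_a)^2.$$

It does not depend on the basis, and

$$\operatorname{tr}V(\mathcal A)=\|\mathcal A\|_F^2,\qquad v^{\mathsf T}V(\mathcal A)v=\|\mathcal A^*E\|_F^2+\tfrac12\|\mathcal O\mathcal A\|_F^2.\tag{14}$$

Start with $\mathcal A$ equal to the identity, so that $\|\mathcal A\|_F^2\le d^2\le n$. Perform $j_0$ rounds, where $j_0$ is a large integer depending only on $\delta$. One round has three steps.

1. Record $\Theta=\|\mathcal A\|_F^2$.
2. Compose $\mathcal A$ on the left with $j_0$ filters from unused batches.
3. Let $\Omega$ project on the eigenvalues of $V(\mathcal A)$ that are at most $\Lambda$. Compose $\mathcal A$ on the left with $Z\mapsto\Omega Z\Omega$. Here $\Lambda=\eta^{-2}(1+\rho\Theta)$, except that $\Lambda=10^4$ in the last round.

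After step 2, Lemma 5 gives $\|\mathcal O\mathcal A\|_F\le(1+o(1))\sqrt{\rho\Theta}+o(1)$. By (14), $v^{\mathsf T}V(\mathcal A)v\le2+\rho\Theta$. Therefore

$$|v-\Omega v|^2\le(2+\rho\Theta)/\Lambda.\tag{15}$$

Since $(\Omega Z\Omega)^2\preceq\Omega Z^2\Omega$, step 3 yields $V(\mathcal A)\preceq\Lambda I$. So the next value of $\Theta$ is at most $d\Lambda$. As $d\rho\le n^{-\delta}\log^4n$, each round before the last gives

$$\rho\Theta_{\rm next}\le n^{-\delta/2}(1+\rho\Theta).$$

Hence $\rho\Theta\le1$ at the start of the last round.

All the operations are contractions, so the amounts by which they move $E$ add up. By Lemma 5 and (15), each moves $E$ by $O(\eta)$, except the last, which moves it by at most $2\sqrt3/100$. Their number depends only on $\delta$. For small $\eta$, the final operator therefore satisfies whp

$$\|\mathcal AE-E\|_F\le\tfrac1{10},\qquad V(\mathcal A)\preceq10^4I.$$

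We finish with the Gaussian rounding used for tensor decomposition in [21, 22]. The latter paper also truncates a spectrum before rounding.

Draw a standard Gaussian symmetric matrix $Z$, and write $Z=g_1E+Z'$ with $Z'$ orthogonal to $E$. The tail bound for matrix Gaussian series gives $\|\mathcal AZ'\|\le C_0\sqrt{\log n}$ whp, where $C_0$ is absolute. Independently, $g_1\ge10C_0\sqrt{\log n}$ with probability at least $n^{-C_1}$, where $C_1$ is also absolute.

On both events, $\|\mathcal AZ/g_1-vv^{\mathsf T}\|\le\frac15$. The top unit eigenvector $\hat v$ of $\mathcal AZ$ then has $\langle\hat v,v\rangle^2\ge\frac35$. Among $n^{C_1+1}$ independent draws, this occurs whp.

By (13), $Tv=\hat\Sigma_{vv}^{-1/2}v+o(1)$, where $\hat\Sigma_{vv}=v^{\mathsf T}\hat\Sigma v=b_0^2+s_0+O(\eta)$. Together with (8), this gives

$$|\langle UT\hat v,\sigma\rangle|\ge c\sqrt n,\qquad|UT\hat v|\le2,$$

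with $c$ depending only on $(W,\lambda,\varepsilon)$. Normalize and round $\pm UT\hat v$ for every draw, center and parameter tuple. The resulting list recovers the communities. Its size and the running time are bounded by fixed polynomials in $n$.

Finally, given $C\log n$ labels, select the member of the list that best fits them. Hoeffding's inequality and a union bound show that its overlap is whp at least $c'n$. ∎
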